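# On Approximating Length Constrained Maximum Flow by Counting Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the Length Constrained Maximum Flow (LCMF) problem in directed networks with arbitrary non-negative link lengths. Kodialam and Lakshman showed that LCMF has a Fully Polynomial Time Approximation Scheme (FPTAS). We give an elementary proof of their theorem. Each link is divided into lanes with increasing integer tolls, and flow is routed greedily within a fixed budget. The guarantee follows because no more toll can be collected than was paid. If the network has $m$ links and no path within the length bound has more than $H\ge 2$ links, then $O(m\epsilon^{-2}\log H)$ path searches yield at least $1-\epsilon$ times the optimal flow. The tolls are small integers, so a single recurrence performs each search exactly. No approximation scheme for constrained paths is needed.

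## 1 Introduction

We consider how much traffic a network can carry between two nodes when every route must respect a bound on its length. Kodialam and Lakshman [13] gave an FPTAS for this problem. Our purpose is to reach the same guarantee and running time by a simpler argument. We first recall where the problem comes from.

**Length Bounds in Optical and Packet Networks**

An optical signal degrades with distance, and regenerating it is costly. A packet accumulates delay and jitter at each router. In both settings a route is acceptable only if some additive quantity stays below a limit. These applications are described in [13].

**Algorithmic Aspects**

With general lengths LCMF is NP-hard [7]. The scheme in [13] adapts the primal-dual method of Garg and Könemann [9] and Fleischer [8]. Altmanová, Kolman and Voborník [2] give a detailed proof along the same lines, and Baier [6] obtains an FPTAS from the ellipsoid method.

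The primal-dual proof bounds the growth of the dual objective and subtracts the initial weights to obtain a recurrence for the lightest path. It then bounds this recurrence by an exponential, and tunes the initial weight so that two logarithms nearly cancel. The shortest analyses of this type that we know are the potential function and regret arguments of Young [16, 17] and of Arora, Hazan and Kale [3]. As stated, they give $\log m$ in the iteration count in place of $\log H$. When applied to LCMF, all of these methods call a second approximation scheme [10, 14] to find each path.

Our proof has no potential function, no recurrence to solve and no estimate of the exponential function. It does not need the second approximation scheme either. The idea is to free the most expensive full lane of every link at regular intervals. Each unit of flow pays less than a budget $B$, while the lanes freed at any one time have earned almost $B$ times the optimum. On average, therefore, almost an optimal amount of flow is sent per interval.

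## 2 Problem Definition

**Length Constrained Maximum Flow (LCMF)**

**Input.** A directed network $G=(V,E)$ with a capacity $u(e)>0$ and a length $l(e)\ge 0$ on each link, distinct nodes $s$ and $t$, and a bound $L\ge 0$.

**Output.** A flow of largest value that respects the capacities, listed as amounts on $s$–$t$ paths of length at most $L$.

Links of zero capacity and isolated nodes are assumed to have been deleted. There are $n$ nodes and $m$ links. We write $\mathcal P_L$ for the set of simple $s$–$t$ paths of length at most $L$, and $\mathrm{OPT}$ for the optimal value. For a function $w$ on the links, $w(P)=\sum_{e\in P}w(e)$. Running times count arithmetic operations and comparisons.

### 2.1 Lengths and Hops

Let $H\ge2$ be an integer such that no path in $\mathcal P_L$ has more than $H$ links. The choice $H=n$ is always valid, so this does not restrict the input.

The running time in [13] is written with $L$ in place of $H$. The analysis there uses $L$ as a bound on the number of links in a path, which is valid, for example, when all lengths are at least one. Some such convention is needed, since rescaling $l$ and $L$ together does not change the problem. Under this convention we may take $H=\lfloor L\rfloor$, apart from the trivial case $L<2$ in which only direct links can be used.

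## 3 Some Related Problems

### 3.1 Length Constrained Lightest Path (LCLP) Problem

**Input.** The network above, with a weight $w(e)\ge0$ on each link.

**Output.** A path in $\mathcal P_L$ of least weight.

We need only a threshold version, with positive integer weights and positive integer parameters $k$ and $B$.

> **Search.** Return a path $P\in\mathcal P_L$ with $w(P)<B$, or fail. Failure is allowed only if $w(Q)\ge(1-1/k)B$ for every $Q\in\mathcal P_L$.

Either of the following methods performs a search.

*By approximation.* Solve LCLP within a factor $1+1/k$, and return the path if its weight is below $B$. Otherwise every path in $\mathcal P_L$ has weight at least $B/(1+1/k)\ge(1-1/k)B$. Let $T_{LCLP}\ge m$ bound the time for this call.

*Directly.* Use the classical dynamic program [12]. For $b=0,\dots,B-1$, let $d(v,b)$ be the least length of an $s$–$v$ walk of weight at most $b$. Then $d(s,b)=0$, and for $v\ne s$,

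$$d(v,b)=\min\{\,d(z,b-w(e))+l(e)\;:\;e=(z,v)\in E,\ w(e)\le b\,\},$$

where an empty minimum is $\infty$. The weights are positive, so the table can be filled in order of increasing $b$ in time $O(mB)$. If $d(t,B-1)\le L$, trace back the walk and delete its cycles, which increases neither length nor weight. Otherwise no path in $\mathcal P_L$ has weight below $B$, and the search fails.

### 3.2 Dynamic Routing Problems

Several ingredients of our algorithm come from routing over time. Awerbuch, Azar and Plotkin [4] admit a request when its path is cheap enough under congestion-dependent prices. Awerbuch and Leighton [5] solve a static flow problem by averaging a process with bounded queues. Sinha and Modiano [15] route on paths that are lightest with respect to virtual queues at the links. Huang, Moeller, Neely and Krishnamachari [11] study backpressure with last-in-first-out service. Our lanes can be viewed as a virtual queue served from the top. We use no results from these papers.

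## 4 Approximation Algorithm for the LCMF Problem

A flow assigns an amount $x(P)\ge0$ to each $P\in\mathcal P_L$. Its value is $\sum_P x(P)$, and it is feasible if $\sum_{P\ni e}x(P)\le u(e)$ for every link $e$. Given $0<\epsilon<1$, set

$$k=\lceil 4/\epsilon\rceil,\qquad B=kH,\qquad M=k\,(1+\lceil\log_2H\rceil).$$

Define integer *tolls* by $p_0=0$ and $p_{i+1}=p_i+1+\lfloor p_i/k\rfloor$. The increment is at most $1+p_{i+1}/k$, so consecutive tolls are close:

$$p_i\ \ge\ (1-1/k)\,p_{i+1}-1. \tag{1}$$

The increment is also at least $\max(1,p_i/k)$. Hence the tolls reach $k$ within $k$ steps, and at least double in every $k$ further steps. This gives $p_M\ge kH=B$.

### 4.1 The Toll Algorithm

Give each link $e$ *lanes* numbered $1,\dots,M$, all initially empty. Each lane holds $u(e)$ units of flow, and lane $i$ has toll $p_i$. The *current* lane of $e$ is its lowest lane that is not full. The weight $w(e)$ is always the toll of the current lane.

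Start with $x=0$, and perform $(k-1)M$ rounds of the following two steps.

> **Fill.** While the search returns a path $P$, let $c$ be the least room left in the current lanes of the links of $P$. Put $c$ units into each of these lanes, and add $c$ to $x(P)$.
>
> **Drain.** On every link, empty the lane just below the current lane, if there is one. Leave $x$ unchanged.

The output is $x/(kM)$.

Lane $M$ never receives flow, because $p_M\ge B$. So every link always has a current lane. By the definition of the current lane, only full lanes are drained.

**Lemma 1** *The output is feasible, and there are at most $mkM$ augmentations.*

**Proof:**
A link $e$ gets $M$ empty lanes at the start and at most one more per round, so at most $kM$ in all. Each of these accepts at most $u(e)$ units. Hence $x$ sends at most $kM\,u(e)$ units through $e$, and a lane of $e$ becomes full at most $kM$ times. Every augmentation makes some lane full. □

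**Lemma 2** *The output has value at least $(1-\epsilon)\,\mathrm{OPT}$.*

**Proof:**
Let $F$ be the final value of $x$. Each unit of flow pays the toll of every lane it enters, and the money stays in the lane until it is collected by a drain. A unit sent along $P$ pays $w(P)<B$, so at most $BF$ is paid in total.

Consider one Drain step, and let $w$ be the weights just before it. Let $q(e)$ be the toll of the lane drained on $e$, with $q(e)=p_0=0$ if there is none. The search has just failed, so by (1) every $Q\in\mathcal P_L$ satisfies

$$q(Q)\ \ge\ (1-1/k)\,w(Q)-H\ \ge\ (1-1/k)^2B-B/k\ \ge\ (1-3/k)\,B.$$

Let $x^*$ be an optimal flow. The drained lanes are full and $x^*$ is feasible, so the step collects

$$\sum_e u(e)\,q(e)\ \ge\ \sum_{Q\in\mathcal P_L}x^*(Q)\,q(Q)\ \ge\ (1-3/k)\,B\cdot\mathrm{OPT}.$$

The $(k-1)M$ rounds cannot collect more than the $BF$ that bounds the payments. Dividing by $kMB$,

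$$\frac{F}{kM}\ \ge\ (1-1/k)(1-3/k)\,\mathrm{OPT}\ \ge\ (1-\epsilon)\,\mathrm{OPT}. \qquad\square$$

**Theorem 3** *Let $0<\epsilon<1$, and let the integer $H\ge2$ bound the number of links on every path in $\mathcal P_L$. The toll algorithm finds a feasible flow on paths of length at most $L$ with value at least $(1-\epsilon)\,\mathrm{OPT}$. Its running time is*

$$O\!\left(m\,\epsilon^{-2}\log H\cdot T_{LCLP}\right).$$

*With the direct search, the running time is $O(m^2H\epsilon^{-3}\log H)$. Taking $H=n$ gives an FPTAS for LCMF with arbitrary non-negative lengths.*

**Proof:**
Lemmas 1 and 2 give feasibility and the value. Every search either causes an augmentation or ends a Fill step. So there are at most $(m+1)kM=O(m\epsilon^{-2}\log H)$ searches, each taking time $T_{LCLP}$ or $O(mB)=O(mH/\epsilon)$.

By induction, the full lanes of a link always form an initial segment, so its current lane moves one position at a time. The remaining work is therefore $O(m)$ per search, after $O(mM)$ for initialization. □

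Since $\epsilon^{-2}\ln H\le\frac1\epsilon\log_{1+\epsilon}H$, the choice $H=\lfloor L\rfloor$ of Section 2.1 gives the bound $O(m\lceil\frac1\epsilon\log_{1+\epsilon}L\rceil\,T_{LCLP})$ of [13, Theorem 2]. For rational input the algorithm is also polynomial in the bit model. Once denominators are cleared, all flow amounts are integers of size at most $kM\max_e u(e)$ until the final division. Each finite $d(v,b)$ is a sum of fewer than $B$ link lengths.

The closest earlier algorithm is that of Fleischer [8], whose phases route flow on paths below a threshold and then raise the threshold. Draining plays the corresponding role here. The roughly geometric prices and the bottleneck step follow [9]. Parallel links with increasing costs are the textbook model of a convex cost [1], and a budget of order $H/\epsilon$ is the scale used for rounding in [10, 14]. What we have not seen elsewhere is the draining rule together with the count in Lemma 2, which replaces the growth analysis of the dual.

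## 5 Conclusions

The approximation scheme for LCMF follows from two counts. Counting lanes gives feasibility and the running time, and counting tolls gives the value of the flow. The second count needs only that consecutive tolls are close. Their geometric growth serves only to keep the number of lanes small. Lemmas 1 and 2 use nothing about $\mathcal P_L$ beyond the bound $H$ and the search. They therefore also apply to maximizing the total flow of several commodities, each with its own length bound, where a search tries the commodities in turn.
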